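\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\done}{\hfill$\square$}

\title{The optimal group-bound: a Neyman--Pearson lemma for high-dimensional regression with arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower confidence bounds for a group of regression coefficients can be valid for every design and without sparsity, if the target is the noise-free Basis Pursuit solution. We determine how good such bounds can be, for each design, group and signal. The answer follows from a Neyman--Pearson lemma for an \emph{arbitrary} set of null means. Among tests that keep their level under sub-Gaussian errors, the best power at a Gaussian alternative is the largest probability of a convex set that keeps distance $\sigma\sqrt{2\log(1/\alpha)}$ from the null, up to a dimension-free shift of this distance and an explicit factor close to one in the type~II error. Versions hold for nearly Gaussian and for heavy-tailed errors. One data-driven procedure attains the resulting limit at all sparse signals, with an extra margin of unavoidable order. We also find two costs of avoiding assumptions. Even for Gaussian designs, a coefficient has to be of order $\sigma$ rather than $\sigma/\sqrt n$ to be detectable. And no polynomial-time method is close to optimal on all designs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
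\end{abstract}

\section{Introduction}

Most confidence intervals for high-dimensional linear models owe their coverage to sparsity and to conditions on the design \citep{zz14,vdg14,jm14}. The usual design conditions are hard to check \citep{tp14} and fail when variables are highly correlated. The group-bound of \citet{m15} showed that coverage is possible without either assumption.

We observe $Y=\theta+\varepsilon\in\R^n$, where the mean $\theta$ lies in the column space of a fixed design $X\in\R^{n\times p}$. The target is a Basis Pursuit solution $\beta^*$, that is, a minimiser in
\[ \|\theta\|_X:=\min\{\|\beta\|_1: X\beta=\theta\}. \]
For a group $G\subseteq\{1,\ldots,p\}$ and $\vartheta\in\R^n$, let
\begin{equation}\label{eq:F}
F_G(\vartheta):=\min\{\|\beta_G\|_1: X\beta=\vartheta,\ \|\beta\|_1=\|\vartheta\|_X\},
\end{equation}
with $\min\emptyset=\infty$. A number is a lower bound for $\|\beta^*_G\|_1$, however ties are broken, exactly when it is at most $F_G(\theta)$.

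\citet{m15} surrounds $Y$ by a convex set that contains $\theta$ with high probability, and minimises a linear programming relaxation of $F_G$ over it. His accuracy result needs a compatibility condition and is stated for projected data, for which coverage requires that the projection leaves the target unchanged. Empirically, the method finds groups but has little power for single variables \citep[see also][]{dbmm15}. It has been unclear whether this reflects the convex set, the relaxation or the problem itself.

Existing optimality theory does not settle this. \citet{cg17} obtain minimax lengths for sparse vectors and well-conditioned random designs. \citet{akk20} allow any design, but treat one coefficient under a known convex constraint. \citet{jn26} give computable error bounds for any design when the sparsity is known. For testing, \citet{gjn15} obtain near-optimal tests between convex hypotheses. For unions of $N$ convex sets their guarantee loses a factor of order $\sqrt{\log N}$ in the noise level. The null hypothesis $\{F_G=0\}$ is in general a union of exponentially many cones, so this factor grows like a power of $n$.

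Here we give an answer that involves no property of the design and loses no factor depending on $n$ or $p$.
\begin{enumerate}
\item[(a)] For any set of null means and any alternative, an essentially most powerful test rejects when $Y$ falls into a convex set that keeps a fixed distance from the null (Theorem~\ref{th:np}). This is the main result.
\item[(b)] It follows that bounds built from one convex set match every valid system of group-bounds. A single procedure does so at all sparse signals, up to a margin of the order of the optimal prediction error (Corollary~\ref{cor:dom} and Theorem~\ref{th:adapt}).
\item[(c)] Low power for single variables is a property of the problem (Theorem~\ref{th:price}). No relaxation that runs in polynomial time is tight on all designs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{th:hard}).
\end{enumerate}
Optimality is among procedures that stay valid over a class of error distributions, as in the robust Neyman--Pearson theory of \citet{hs73}. The class can be an arbitrarily small neighbourhood of the Gaussian, but it contains dependent errors. In contrast to the complete class theorem of \citet{b55}, it is the \emph{rejection} region that is convex.

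The closest mathematical precedents come from convex geometry. \citet{dgln19} show, up to constants, that a set meets all symmetric convex bodies of large Gaussian measure if and only if it carries a sub-Gaussian distribution. \citet[Proposition~3.3]{hst26} split a Gaussian into log-concave pieces with prescribed means and weights, using softmax functions. We borrow this device. Our version prescribes no weights and leaves a remainder, and the remainder gives the optimal test.

Section~\ref{sec:bounds} constructs the bounds and Section~\ref{sec:opt} shows their optimality. Section~\ref{sec:price} treats the statistical and computational costs, and Section~\ref{sec:disc} discusses limitations.

\section{Confidence bounds from convex sets}\label{sec:bounds}

Throughout, $Z$ is standard Gaussian in $\R^n$, $\Phi$ is the standard normal distribution function, $\|\cdot\|$ is the Euclidean norm and $d_K(y)$ is the distance from $y$ to $K$. A law is \emph{strongly log-concave} if its density is the density of $Z$ times a log-concave function. We use three classes of error distributions.
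\begin{itemize}
\item $\mathcal V_\sigma$ (heavy tails allowed): $\E\varepsilon=0$ and $\mathrm{Cov}(\varepsilon)\preceq\sigma^2I$.
\item $\mathcal S_\sigma$ (sub-Gaussian): $\E\exp\ip w\varepsilon\le\exp(\sigma^2\|w\|^2/2)$ for all $w\in\R^n$.
\item $\mathcal N_{\sigma,\rho}$, $0<\rho<1$ (nearly Gaussian): $\varepsilon=\sigma(\sqrt{1-\rho^2}\,Z+\rho W)$, where $W$ is centred, strongly log-concave and independent of $Z$.
\end{itemize}
A strongly log-concave law has covariance at most $I$ \citep{bl76}. Its exponential tilts are again strongly log-concave, so its log-moment generating function has Hessian at most $I$. Once centred, it therefore lies in $\mathcal S_1$. Hence $N(0,\sigma^2I)\in\mathcal N_{\sigma,\rho}\subseteq\mathcal S_\sigma\subseteq\mathcal V_\sigma$. A bound or test is \emph{valid under} a class if it has the stated level $\alpha\in(0,1)$ for all means and all error laws in the class.

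Fix a non-empty convex set $K\subseteq\R^n$ before seeing the data, and define
\begin{equation}\label{eq:T}
T_G(K):=\inf\{F_G(\vartheta): d_K(\vartheta)<d_K(Y)+\sigma z\}.
\end{equation}
Unless stated otherwise, $z=z_\alpha:=\sqrt{2\log(1/\alpha)}$.

\begin{theorem}\label{th:cover}
For every design, every $\theta$ and every error law in $\mathcal S_\sigma$,
\[ \P\big(T_G(K)\le F_G(\theta)\mbox{ for all }G\subseteq\{1,\ldots,p\}\big)\ge1-\alpha. \]
The same holds under $\mathcal V_\sigma$ with $z=\sqrt{(1-\alpha)/\alpha}$.
\end{theorem}

\emph{Proof:} The function $d_K$ is convex and 1-Lipschitz. If $w$ is a subgradient at $\theta$, then $\|w\|\le1$ and
\begin{equation}\label{eq:sub} d_K(Y)\ge d_K(\theta)+\ip w\varepsilon. \end{equation}
By Chernoff's or Cantelli's inequality, $\ip w\varepsilon>-\sigma z$ with probability at least $1-\alpha$. On this event $\theta$ is feasible in~(\ref{eq:T}) for every $G$. \done

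\medskip
The proof uses only one direction of the noise, so the margin $\sigma z$ does not grow with $n$. Like the original group-bound, $T_G(K)$ increases with $G$ and does not change if a copy of a variable in $G$ is added to $G$.

\subsection{Unknown noise level}

Let $\hat\theta$ be a pilot estimate independent of $Y$; the choice $\hat\theta=0$ is allowed. As in \citet{m15}, the residual norm can be used to bound the noise level. Under $\mathcal N_{\sigma,\rho}$, conditioning on $W$ shows that $\|Y-\hat\theta\|^2$ is stochastically at least $(1-\rho^2)\sigma^2\chi^2_n$. The resulting upper confidence limit can replace $\sigma$ in~(\ref{eq:T}), and the two error probabilities add. For fixed $\rho$ and $\|\hat\theta-\theta\|=O(\sigma\sqrt n)$, this only multiplies the margin by a constant.

The one-direction argument also applies to Meinshausen's random polytope. To contain the noise with probability $0.95$ at $n=50$, it needs 2090 pairs of vertices. For the following bound, two pairs suffice.

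\begin{proposition}\label{prop:two}
Let $n\ge5$ and let $\varepsilon$ be rotationally invariant with $\P(\varepsilon=0)=0$. Fix a quasi-concave function $g\le F_G$. Draw unit vectors $v_1,v_2$ uniformly, independently of each other and of the data, and put $\mu=3\|Y-\hat\theta\|$. Then
\[ \P\Big(\min_{l\in\{1,2\},\,\pm}g(Y\pm\mu v_l)>F_G(\theta)\Big)\le\frac{n}{9\pi(n-4)}, \]
which is below $0.05$ for all $n\ge14$.
\end{proposition}
A standard dual certificate provides an example. If $\|X_{G^c}^Tu\|_\infty\le1$ and $\|X_G^Tu\|_\infty\le1+D$ with $D>0$, then $\ip u{X\beta}\le\|\beta\|_1+D\|\beta_G\|_1$. So $g(\vartheta)=(\ip u\vartheta-\|\vartheta\|_X)/D$ is concave and at most $F_G$, and the bound takes four linear programs.

\subsection{A data-driven procedure}\label{sec:proc}

A good set $K$ is likely to contain $Y$ and has large values of $F_G$ all around it. For $c\in\R^n$ and $r>0$, define
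\begin{equation}\label{eq:L}
L_G(c,r):=\max_K\ \inf\{F_G(\vartheta):d_K(\vartheta)<r\},
\end{equation}
where $K$ ranges over convex sets with $\P(c+\sigma Z\in K)\ge1/2$. We show in the Appendix that the maximum is attained. The ideal centre is $c=\theta$. We estimate it with weighted nets, a device familiar from model selection \citep{b06}. No sample splitting is needed.

Let $\sigma$ be known and let $\mathcal G$ be a family of groups, such as the nodes of a cluster tree. For each $S\subseteq\{1,\ldots,p\}$, let $P_S$ be the projection onto the span $V_S$ of the columns in $S$.
\begin{enumerate}
\item Put $r_S=\sigma\sqrt{2|S|\log(14p)+2\log(4|\mathcal G|/\alpha)}$, and fix a maximal $r_S$-separated subset $\mathcal C_S$ of $V_S$.
\item For each $c\in\mathcal C_S$ and $G\in\mathcal G$, fix a set $K_{c,S,G}$ that attains $L_G(c,5r_S)$.
\item Let $\hat c_S$ be a point of $\mathcal C_S$ nearest to $P_SY$.
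\item Compute~(\ref{eq:T}) with $K=K_{\hat c_S,S,G}$ and with $r_S$ in place of $\sigma z$. Report the maximum $\hat T_G$ over all $S$.
\end{enumerate}

\section{Optimal accuracy}\label{sec:opt}

\subsection{Convex miss probability}

Let $\Theta_0\subseteq\R^n$ be any non-empty set of null means and let $\theta$ be an alternative. For $r>0$, write $\Theta_0^r=\{y:d_{\Theta_0}(y)<r\}$, and put $\Theta_0^0=\Theta_0$.

\begin{definition}[Convex miss probability]
For a noise level $\sigma>0$ and a margin $r\ge0$,
\[ \gamma(\sigma,r):=\inf\{\P(\theta+\sigma Z\notin K): K\mbox{ convex},\ K\cap\Theta_0^r=\emptyset\}. \]
\end{definition}
This quantity is purely geometric. We compare it with $\err(\mathcal E)$, the infimum of the type~II error at $N(\theta,\sigma^2I)$ over all level-$\alpha$ tests of $\Theta_0$ that are valid under the class $\mathcal E$. The tests may be randomised and may depend on $\theta$ and $\sigma$.

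\subsection{A Neyman--Pearson lemma for arbitrary null sets}

\begin{theorem}\label{th:np}
The following hold for all $n$, $\Theta_0$, $\theta$, $\sigma$ and $\alpha$.
\begin{enumerate}
\item[(a)] For $0\le a\le z_\alpha$,
\[ (1-7e^{-a^2/2})\;\gamma\big(\sigma,\sigma(z_\alpha-a)\big)\;\le\;\err(\mathcal S_\sigma)\;\le\;\gamma(\sigma,\sigma z_\alpha). \]
Moreover, $\err(\mathcal S_\sigma)\ge(1-\alpha)\gamma(\sigma,0)$.
\item[(b)] For $0<\rho<1$ and $b\ge0$,
\[ \big(1-\Phi(\Phi^{-1}(\alpha)+b)\big)\;\gamma\big(\rho\sigma,\sqrt{1-\rho^2}\,\sigma b\big)\;\le\;\err(\mathcal N_{\sigma,\rho})\;\le\;\gamma(\sigma,\sigma z_\alpha). \]
\item[(c)] For $\alpha<q<1$,
\[ (1-\alpha/q)\;\gamma\big(\sigma,\sigma(1-q)/\sqrt q\big)\;\le\;\err(\mathcal V_\sigma)\;\le\;\gamma\big(\sigma,\sigma\sqrt{(1-\alpha)/\alpha}\big). \]
\end{enumerate}
Each upper bound is the error of a test $1\{Y\in K\}$ with $K$ convex.
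\end{theorem}
All remaining proofs are in the Appendix. In part~(a), both sides have the same noise level and, as $\alpha\to0$, the same leading term in the margin. At level $0.05$ it gives
\[ 0.95\,\gamma(\sigma,0)\le\err(\mathcal S_\sigma)\le\gamma(\sigma,2.45\sigma), \]
while the noise itself has length about $\sigma\sqrt n$. By part~(b), any fixed tolerance $\rho$ already makes convex tests optimal up to constants. By part~(c), heavy tails only change the margin, to one of order $\sigma/\sqrt\alpha$.

The idea behind the lower bounds is as follows. Apart from a remainder that is essentially supported on a convex set avoiding $\Theta_0$, the law $N(\theta,\sigma^2I)$ is a mixture of light-tailed laws with means in $\Theta_0$. A valid test rarely rejects under these laws, so its power must come from the remainder.

\subsection{Optimality of the group-bounds}

\begin{corollary}\label{cor:dom}
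Let $(\tilde T_G)_{G\in\mathcal G}$ be any lower bounds that are simultaneously valid at level $\alpha$ under $\mathcal S_\sigma$. Suppose that, for some numbers $t_G$ and $Y\sim N(\theta,\sigma^2I)$,
\[ \P(\tilde T_G\ge t_G\mbox{ for all }G\in\mathcal G)\ge1-\kappa,\qquad 0<\kappa':=\kappa/(1-\alpha)<1/2. \]
Put $\zeta=\Phi^{-1}(1-\kappa')$ and $\sigma'=\sigma\zeta/(\zeta+z_\alpha)$. Then there is one convex set $K$ such that, for $Y\sim N(\theta,\sigma'^2I)$ and with $\sigma'$ in~(\ref{eq:T}),
\[ \P(T_G(K)\ge t_G\mbox{ for all }G\in\mathcal G)\ge1-\kappa'. \]
If the bounds $\tilde T_G$ are only valid under $\mathcal N_{\sigma,\rho}$, the same holds with $\rho\sigma'$ in place of $\sigma'$.
\end{corollary}
The ratio $\sigma'/\sigma$ is about $0.4$ for $\alpha=\kappa=0.05$ and tends to one as $\kappa\to0$. It does not depend on the design or on the number of groups.

The next theorem identifies~(\ref{eq:L}) as the best attainable bound, and removes the need to know $\theta$.

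\begin{theorem}\label{th:adapt}
Let $X$ be any design and let $Y\sim N(\theta,\sigma^2I)$.
\begin{enumerate}
\item[(a)] For a suitable $K$, we have $T_G(K)\ge L_G(\theta,\sigma z_\alpha)$ with probability at least $1/2$. If $z_\alpha>3$, every bound valid under $\mathcal S_\sigma$ is at most $L_G(\theta,\sigma(z_\alpha-3))$ with probability at least $0.46$.
\item[(b)] The bounds $\hat T_G$, $G\in\mathcal G$, are simultaneously valid at level $\alpha$ under $\mathcal S_\sigma$. If $S_0$ is the support of $\beta^*$, then with probability at least $1-\alpha/2$,
\[ \hat T_G\ge L_G(\theta,8r_{S_0})\qquad\mbox{for all }G\in\mathcal G. \]
\end{enumerate}
\end{theorem}
For a cluster tree and fixed $\alpha$, the margin in~(b) is of order $\sigma\sqrt{|S_0|\log p}$. This order cannot be improved in general. For $X=I$ and $G=\{1,\ldots,p\}$, a half-space shows that $L_G(\theta,r)>0$ whenever $\|\theta\|>r$. But detecting all $s$-sparse means with $s\le p^{1/3}$ requires a norm of order $\sigma\sqrt{s\log p}$ \citep{b02}.

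Theorem~\ref{th:np} is not tied to Basis Pursuit. For the usual target, a coefficient vector of bounded sparsity, it shows that inverting one fixed convex noise set is optimal at all signals at once. No nullspace condition is needed.

\begin{corollary}\label{cor:sparse}
Let $X$ be any design. Suppose a confidence set covers every $2k$-sparse coefficient vector with probability at least $0.9$ under $\mathcal S_\sigma$. Suppose that for $Y\sim N(0,\sigma^2I)$ it lies in $\{\beta:\|\beta_G\|_1\le t_G\mbox{ for all }G\in\mathcal G\}$ with probability at least $0.9$. Then there is a symmetric convex set $N$ with $\P(\varepsilon\in N)\ge0.9$ under $\mathcal S_\sigma$ such that, for every $Y$, any two $k$-sparse vectors with $Y-X\beta,\,Y-X\beta'\in N$ satisfy $\|\beta_G-\beta'_G\|_1\le Ct_G$ for all $G\in\mathcal G$. The constant $C$ is universal.
\end{corollary}

\section{The price of avoiding assumptions}\label{sec:price}

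In this section the null hypothesis is $\Theta_0=\{F_G=0\}$.

\subsection{Signal strength}

Let $\ell_G=\min\{\|v\|_1:X_{G^c}v=X_G\beta^*_G\}$ be the cost of reproducing the effect of the group with the other variables.

\begin{theorem}\label{th:price}
Suppose the columns of $X$ have norm at most $M$, and every $k$-sparse vector $\beta$ is a Basis Pursuit solution for $X\beta$. If $\beta^*$ has $s\le k$ non-zero entries and
\[ \ell_G\le\frac{\rho\sigma(k-s)}{6M}, \]
then $\err(\mathcal N_{\sigma,\rho})\ge(1-\alpha)/4$.
\end{theorem}
Good sparse recovery thus works against the test, because it places more vectors in the null hypothesis.

\begin{corollary}\label{cor:gauss}
Fix $C>2$, $\alpha$ and $\rho$. Let $X$ have independent standard Gaussian entries with $p\le Cn$, and let $G$ be a non-random group with $|G^c|\ge2n$. There are $c,c'>0$, depending only on $C$, such that with probability tending to one over $X$ the following hold.
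\begin{enumerate}
\item[(a)] If $\beta^*$ has at most $cn$ non-zero entries and $\|X_G\beta^*_G\|\le c\rho\sigma\sqrt n$, then $\err(\mathcal N_{\sigma,\rho})\ge(1-\alpha)/4$.
\item[(b)] If $G=\{j\}$, $\beta^*$ is supported on $j$ and $|\beta^*_j|\ge c'\sigma$, then $\err(\mathcal S_\sigma)\le\P(\|Z\|>2\sqrt n)\to0$.
\end{enumerate}
\end{corollary}
The detection threshold for a single variable is thus of order $\sigma$ and does not shrink with $n$, even though the variables are independent. Methods that reach $\sigma/\sqrt n$ do so because their coverage is only claimed for sufficiently sparse vectors.

\subsection{Computation}

A test is \emph{polynomial-time} if it is a randomised algorithm that receives $j$ and rational $X$ and $\sigma$, reads binary digits of $Y$, and stops in time polynomial in the length of $(X,\sigma)$.

\begin{theorem}\label{th:hard}
Suppose a polynomial-time test of $F_{\{j\}}(\theta)=0$ has level $1/4$ for all designs under $N(0,\sigma^2I)$ errors. Suppose it has power at least $2/3$ whenever $\beta^*$ is supported on $j$ and $d_{\Theta_0}(\theta)\ge2^n\sigma$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if only designs with $p=n+2$ and column norms in $[1/2,2]$ are considered.
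\end{theorem}
At these signals, a ball $K$ gives power close to one, even with exponentially more noise. The obstacle is therefore the minimisation in~(\ref{eq:T}), although each single value of $F_G$ is given by linear programming.

\section{Discussion}\label{sec:disc}

For every design, the accuracy of assumption-free inference is governed by the largest convex set, in Gaussian measure, on which the group stays active. Working with convex sets therefore loses essentially nothing. Relaxing the minimisation over them can lose a great deal, and under the usual complexity assumption this is unavoidable on some designs.

The results have three limitations. First, the lower bounds need validity beyond the exact Gaussian model. For $\theta=0$, $\Theta_0=\{\|\vartheta\|\ge R\}$ and Gaussian errors of known variance, a $\chi^2$-test succeeds once $R\gg\sigma n^{1/4}$, whereas a convex set avoiding the null has small probability until $R$ is close to $\sigma\sqrt n$. We have no corresponding characterisation for independent errors. Second, the optimal set is given by a variational problem and not in closed form. Third, the procedure of Section~\ref{sec:proc} assumes that $\sigma$ is known, and serves as a benchmark rather than as a practical algorithm. It would be useful to know on which designs computable bounds, such as those of Proposition~\ref{prop:two}, come close to it.

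\section{Appendix}

\subsection{Additional lemmas}

For $A\subseteq\R^n$, let $\gamma[A]$ be the infimum of $\P(Z\notin K)$ over convex sets $K$ disjoint from $A$. The boundary of a convex set has Lebesgue measure zero, so open sets suffice.

\begin{lemma}\label{lem:split}
Let $t_1,\ldots,t_m\in\R^n$ and $\Lambda\ge1$. There are positive log-concave functions $f_1,\ldots,f_m$ with $\sum_if_i\le1$, and a convex set $K$ containing no $t_i$, such that
\[ \E[f_i(Z)(Z-t_i)]=0\ \mbox{ for all }i,\qquad \sum_if_i\ge\frac{\Lambda}{1+\Lambda}\ \mbox{ outside }K. \]
\end{lemma}

\emph{Proof:} For $w=(w_1,\ldots,w_m)\in(\R^n)^m$, consider the continuous function
\[ J(w)=\E\log\Big(1+\Lambda\sum_{i=1}^m e^{\ip{w_i}{Z-t_i}}\Big). \]
For each $i$, we have $J(w)\ge\E\ip{w_i}{Z-t_i}_+\ge\|w_i\|\,\E(Z_1-\|t_i\|)_+$, and the last expectation is positive. So $J$ has a minimiser $w$. Put
\[ f_i(y)=\frac{\Lambda e^{\ip{w_i}{y-t_i}}}{1+\Lambda\sum_l e^{\ip{w_l}{y-t_l}}},\qquad K=\{y:\ip{w_i}{y-t_i}<0\mbox{ for all }i\}. \]
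Each $\log f_i$ is an affine function minus a convex function. The gradient of the integrand with respect to $w_i$ is $f_i(Z)(Z-t_i)$, which has norm at most $\|Z\|+\|t_i\|$. We may thus differentiate under the expectation, and the gradient vanishes at $w$. The set $K$ is convex, possibly empty, and contains no $t_i$. Outside $K$ one of the exponentials is at least one, which gives the last claim. \done

\begin{lemma}\label{lem:compact}
The infimum $\gamma[A]$ is attained by an open convex set. It equals the supremum of $\gamma[T]$ over finite sets $T\subseteq A$.
\end{lemma}

\emph{Proof:} Call the supremum $\gamma_0$; clearly $\gamma_0\le\gamma[A]$. If $A=\emptyset$ take $K=\R^n$, and if $\gamma_0=1$ take $K=\emptyset$. Otherwise let $t_1,t_2,\ldots$ be dense in $A$. Choose non-empty convex sets $K_m$ that avoid $t_1,\ldots,t_m$ and satisfy $\P(Z\in K_m)\ge1-\gamma_0-1/m$. By separation, there are unit vectors $u_{i,m}$ with $\ip{u_{i,m}}{y-t_i}\le0$ for $y\in K_m$ and $i\le m$. Along a diagonal subsequence, $u_{i,m}\to u_i$ for every $i$. The closed convex set
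\[ \bar K=\{y:\ip{u_i}{y-t_i}\le0\mbox{ for all }i\} \]
contains every point that lies in infinitely many $K_m$ of the subsequence. By Fatou's lemma, $\P(Z\in\bar K)\ge1-\gamma_0$. The interior of $\bar K$ has the same probability and contains no $t_i$. Being open, it is disjoint from $A$. \done

\begin{lemma}\label{lem:key}
Let $\phi:\R^n\to[0,1]$ be measurable. Suppose $\int\phi\,d\nu\le\delta$ for every strongly log-concave law $\nu$ with mean in $A$. Then $\E(1-\phi(Z))\ge(1-\delta)\gamma[A]$.
\end{lemma}

\emph{Proof:} We may assume $\delta\le1$. Apply Lemma~\ref{lem:split} to a finite set $T\subseteq A$. The law with density $f_i/\E f_i(Z)$ relative to that of $Z$ is strongly log-concave and has mean $t_i$. Hence
\[ \E(1-\phi(Z))\ge\sum_i\E[f_i(Z)(1-\phi(Z))]\ge(1-\delta)\,\E\sum_if_i(Z)\ge(1-\delta)\frac{\Lambda}{1+\Lambda}\gamma[T]. \]
Let $\Lambda\to\infty$ and use Lemma~\ref{lem:compact}. \done

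\subsection{Proof of Theorem~\ref{th:np}}

Translate and rescale so that $\theta=0$ and $\sigma=1$.

{\bf Upper bounds.} Let $K$ attain $\gamma(1,z)$, with $z$ as in Theorem~\ref{th:cover}. If the true mean $\vartheta$ lies in $\Theta_0$, then $d_K(\vartheta)\ge z$. By~(\ref{eq:sub}), the event $Y\in K$ forces $\ip w\varepsilon\le-z$ for a fixed $w$ with $\|w\|\le1$. So the test $1\{Y\in K\}$ has level $\alpha$.

For the lower bounds, let $\phi(y)$ be the rejection probability of a valid test. A strongly log-concave law $\nu$ with mean in $\Theta_0^r$ is the law of $\vartheta+h+W$, where $\vartheta\in\Theta_0$, $\|h\|\le r$, and $W$ is centred and strongly log-concave. In each case we find a value of $\delta$ for Lemma~\ref{lem:key}.

{\bf Proof of (a).} For $r=0$, validity gives $\delta=\alpha$, since the law of $W$ is in $\mathcal S_1$. Now let $r=z_\alpha-a$. Define a measure $\omega$ on $\R^n$ by
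\[ \omega(B)=\E\big[1\{h+W\in B\}\,e^{-\ip hW-\|h\|^2/2}\big]. \]
For all $w$,
\begin{equation}\label{eq:mgf}
\int e^{\ip wx}d\omega(x)=e^{\ip wh-\|h\|^2/2}\,\E e^{\ip{w-h}W}\le e^{\|w\|^2/2}.
\end{equation}
In particular $\omega(\R^n)\le1$. Let $\check\omega$ be the reflection of $\omega$ in the origin. Let $Q$ be the probability measure that consists of $(\omega+\check\omega)/(2e)$ and a point mass at the origin. Its moment generating function is $1+\psi(w)/e$, where by~(\ref{eq:mgf})
\[ \psi(w):=\int(\cosh\ip wx-1)\,d\omega(x)\le e^{\|w\|^2/2}. \]
If $\|w\|^2\ge2$, then $1+\psi(w)/e\le(2/e)e^{\|w\|^2/2}$. If $\|w\|^2<2$, write $w=\lambda w'$ with $\|w'\|^2=2$ and $0\le\lambda<1$. The power series of $\cosh$ gives $\psi(w)\le\lambda^2\psi(w')\le e\|w\|^2/2$, so $1+\psi(w)/e\le e^{\|w\|^2/2}$ again. Thus $Q\in\mathcal S_1$.

Validity at mean $\vartheta$ and error law $Q$ gives $\int\phi(\vartheta+x)\,d\omega(x)\le2e\alpha$. We split according to whether $\ip hW>ra$ and use $ra+r^2/2=(z_\alpha^2-a^2)/2$. This gives
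\[ \int\phi\,d\nu\le\P(\ip hW>ra)+e^{ra+r^2/2}\cdot2e\alpha\le(1+2e)e^{-a^2/2}\le7e^{-a^2/2}. \]
Lemma~\ref{lem:key} with $A=\Theta_0^r$ completes this case.

{\bf Proof of (b).} Put $\tau=\sqrt{1-\rho^2}$ and $\tilde\phi(y)=\E\phi(\rho y+\tau Z)$. Then $\E\tilde\phi(Z)=\E\phi(Z)$. Let $A=\rho^{-1}\Theta_0^{\tau b}$, so that $\gamma[A]=\gamma(\rho,\tau b)$. For strongly log-concave $\nu$ with mean in $A$,
\[ \int\tilde\phi\,d\nu=\E\phi(\vartheta+h+\rho W+\tau Z) \]
with $\vartheta\in\Theta_0$, $\|h\|\le\tau b$, and $W$ as before and independent of $Z$. By validity, $y\mapsto\E\phi(\vartheta+\rho W+\tau y)$ is a level-$\alpha$ test of $N(0,I)$. The display is its power at $N(h/\tau,I)$. By the classical Neyman--Pearson lemma, this is at most $\Phi(\Phi^{-1}(\alpha)+b)$. Apply Lemma~\ref{lem:key} to $\tilde\phi$.

{\bf Proof of (c).} Let $r=(1-q)/\sqrt q$. Let the error be $h+W$ with probability $q$, and $-qh/(1-q)$ otherwise. It is centred, with covariance
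\[ q\,\mathrm{Cov}(W)+\frac{q}{1-q}hh^T\preceq qI+(1-q)I=I. \]
Validity gives $q\int\phi\,d\nu\le\alpha$, so Lemma~\ref{lem:key} applies with $\delta=\alpha/q$. \done

\subsection{Proofs of Corollaries~\ref{cor:dom} and~\ref{cor:sparse}}

We use the following observation. If $K_1$ is convex and $\P(\theta+\sigma Z\in K_1)\ge\Phi(\zeta)$ with $\zeta>0$, then $K_1$ contains the open ball of radius $\sigma\zeta$ around $\theta$. Indeed, if $y\notin K_1$, then $K_1$ lies in a half-space of probability at most $\Phi(\|y-\theta\|/\sigma)$.

For Corollary~\ref{cor:dom}, let $\Theta_0=\{\vartheta:F_G(\vartheta)<t_G\mbox{ for some }G\in\mathcal G\}$. If this set is empty, there is nothing to prove. Rejecting when $\tilde T_G\ge t_G$ for all $G$ is a valid test. By Theorem~\ref{th:np}(a) and Lemma~\ref{lem:compact}, some convex set $K_1$ disjoint from $\Theta_0$ has $\P(\theta+\sigma Z\in K_1)\ge1-\kappa'$. Put $\lambda=\sigma'/\sigma$ and $K=\theta+\lambda(K_1-\theta)$. By the observation and convexity, $K_1$ contains all points at distance less than $(1-\lambda)\sigma\zeta=\sigma'z_\alpha$ from $K$. So $Y\in K$ implies $T_G(K)\ge t_G$ for all $G$. Finally, $\P(\theta+\sigma'Z\in K)=\P(\theta+\sigma Z\in K_1)$. For the last claim, use Theorem~\ref{th:np}(b) with $b=0$. \done

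\medskip
For Corollary~\ref{cor:sparse}, let $\Theta_0$ consist of all $X\delta$ with $\delta$ $2k$-sparse and $\|\delta_G\|_1>t_G$ for some $G\in\mathcal G$. In the same way, some open convex set $K_1$ disjoint from $\Theta_0$ contains $\sigma Z$ with probability at least $8/9$. Then $K=K_1\cap(-K_1)$ has probability at least $7/9>\Phi(3/4)$. Let $|\cdot|_K$ be the seminorm with open unit ball $K$. By the observation, $y\mapsto|\sigma y|_K$ is $4/3$-Lipschitz. The median of $|\sigma Z|_K$ is at most one, so Gaussian concentration gives $\E|\sigma Z|_K\le2$.

The sub-Gaussian comparison theorem \citep[Theorem~2.10.11]{t21} gives $\E|\varepsilon|\le C_0\E|\sigma Z|$ for every seminorm and every error law in $\mathcal S_\sigma$, with $C_0$ universal. By Markov's inequality, $N=20C_0K$ contains $\varepsilon$ with probability at least $0.9$. For $\beta,\beta'$ as in the statement, $\delta=(\beta-\beta')/(40C_0)$ is $2k$-sparse and $X\delta\in K$. Hence $\|\delta_G\|_1\le t_G$ for all $G\in\mathcal G$. \done

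\subsection{Proof of Theorem~\ref{th:adapt}}

We first show that the maximum in~(\ref{eq:L}) is attained. Let $L$ be the supremum, and let $A$ be the open $r$-neighbourhood of $\{F_G<L\}$. A finite subset of $A$ lies in the open $r$-neighbourhood of $\{F_G\le L'\}$ for some $L'<L$. It is therefore avoided by a convex set of probability at least $1/2$. By Lemma~\ref{lem:compact}, so is $A$, and that set is a maximiser.

{\bf Proof of (a).} The first claim holds on the event $Y\in K$, where $K$ is a maximiser. For the second, let $r=\sigma(z_\alpha-3)$, $t>L_G(\theta,r)$ and $\Theta_0=\{F_G<t\}$. By~(\ref{eq:L}), every convex set disjoint from $\Theta_0^r$ has probability less than $1/2$. So $\gamma(\sigma,r)\ge1/2$. For a valid bound $\tilde T$, the test $1\{\tilde T\ge t\}$ is valid, and Theorem~\ref{th:np}(a) gives $\P(\tilde T<t)\ge(1-7e^{-9/2})/2>0.46$. Let $t$ decrease to $L_G(\theta,r)$.

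{\bf Proof of (b).} Put
\[ \eta_S=\exp(-r_S^2/(2\sigma^2))=(14p)^{-|S|}\,\alpha/(4|\mathcal G|). \]
Let $\mathcal D_S$ be the non-random set of points of $\mathcal C_S$ within $3r_S$ of $P_S\theta$. Comparing volumes gives $|\mathcal D_S|\le7^{|S|}$. The unit sphere of $V_S$ has a $1/2$-net with at most $5^{|S|}$ points, so under $\mathcal S_\sigma$ we have $\P(\|P_S\varepsilon\|>2r_S)\le5^{|S|}\eta_S$. Outside this event $\hat c_S\in\mathcal D_S$, since $\|\hat c_S-P_SY\|\le r_S$ by maximality of $\mathcal C_S$.

For fixed $c\in\mathcal D_S$ and $G\in\mathcal G$, Theorem~\ref{th:cover} shows that the bound based on $K_{c,S,G}$ fails with probability at most $\eta_S$. The total failure probability is at most
\[ \sum_S\big(5^{|S|}+7^{|S|}|\mathcal G|\big)\eta_S\le\frac\alpha2\sum_{s\ge0}p^s7^s(14p)^{-s}=\alpha. \]

Now let the errors be Gaussian and take $S=S_0$, so that $P_S\theta=\theta$. For $c\in\mathcal D_S$ and $K=K_{c,S,G}$, the distance $d_K(c+\varepsilon)$ vanishes with probability at least $1/2$. By the Gaussian isoperimetric inequality, it exceeds $r_S$ with probability at most $\eta_S$. Hence, outside an event of probability $(5^{|S|}+7^{|S|}|\mathcal G|)\eta_S\le\alpha/2$, we have $\|\hat c_S-\theta\|\le3r_S$, and every set $K=K_{\hat c_S,S,G}$ satisfies
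\[ d_K(Y)\le\|\theta-\hat c_S\|+d_K(\hat c_S+\varepsilon)\le4r_S. \]
Then $\hat T_G\ge L_G(\hat c_S,5r_S)$. Translating a maximiser for $L_G(\theta,8r_S)$ by $\hat c_S-\theta$ shows that $L_G(\hat c_S,5r_S)\ge L_G(\theta,8r_S)$. \done

\subsection{Proofs of Theorem~\ref{th:price} and Corollary~\ref{cor:gauss}}

We use the theorem of \citet{b98}: if $K_0$ is a convex body with $\P(Z\in K_0)\ge1/2$, then any vectors of norm at most $1/5$ have a signed sum in $K_0$. The binary rounding below goes back to \citet{lsv86}; see \citet{rr22} for its use in sparse approximation.

By Theorem~\ref{th:np}(b) with $b=0$, it suffices to show $\gamma(\rho\sigma,0)\ge1/4$. Suppose not, and let $K$ be open, convex and disjoint from $\Theta_0$, with $\P(\theta+\rho\sigma Z\in K)>3/4$. The intersection of $K$ with its reflection in $\theta$ has probability above $1/2$. So there is a symmetric convex body $K_0$ with $\P(Z\in K_0)\ge1/2$ and $\theta+\rho\sigma K_0\subseteq K$.

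Let $v$ attain $\ell_G$. After changing the signs of columns, we may assume $v\ge0$. Put $\Delta=\rho\sigma/(6M)$. Round the entries of $v$ down to multiples of $\Delta2^{-m}$ to obtain $v^{(m)}$, with $m$ so large that $X_{G^c}(v^{(m)}-v)\in(\rho\sigma/6)K_0$.

Given $v^{(l)}$ with $l\ge1$, consider its entries that are odd multiples of $\Delta2^{-l}$. Choose signs $\varsigma_i$ for them with $\sum_i\varsigma_iX_i\in5MK_0$. Since $K_0$ is symmetric, we may assume $\sum_i\varsigma_i\le0$. Add $\varsigma_i\Delta2^{-l}$ to these entries to obtain $v^{(l-1)}$. Its entries are non-negative multiples of $\Delta2^{-(l-1)}$, and their sum has not increased.

The final vector $v^{(0)}$ has at most $\ell_G/\Delta\le k-s$ non-zero entries, and
\[ X_{G^c}(v^{(0)}-v)\in(5M\Delta+\rho\sigma/6)K_0=\rho\sigma K_0. \]
Thus $X_{G^c}(\beta^*_{G^c}+v^{(0)})$ lies in $K$. It has a $k$-sparse representation supported outside $G$, so it also lies in $\Theta_0$. This is a contradiction. \done

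\medskip
For the corollary, the following hold with probability tending to one.
\begin{itemize}
\item All columns have norm at most $2\sqrt n$.
\item The first $2n$ columns of $X_{G^c}$ form a matrix whose $n$ singular values are at least $0.3\sqrt n$ \citep{ds01}. Hence $\|y\|_X\le\|y\|_{X_{G^c}}\le5\|y\|$ for all $y$.
\item Every $h$ with $Xh=0$ has $\|h\|_1\ge c_1\sqrt n\|h\|$, where $c_1>0$ depends only on $C$ \citep{gg84}.
\end{itemize}
By the last property, any $k<c_1^2n/4$ coordinates carry less than half of the $\ell_1$-norm of a non-zero kernel vector. So all $k$-sparse vectors are unique Basis Pursuit solutions. Since $\ell_G\le5\|X_G\beta^*_G\|$, part~(a) follows from the theorem for small $c$.

For~(b), the last property also gives $\|X_j\|_{X_{G^c}}\ge c_1\sqrt n-1$. If $\theta+y\in\Theta_0$, then
\[ |\beta^*_j|(c_1\sqrt n-1)-5\|y\|\le\|\theta+y\|_{X_{G^c}}=\|\theta+y\|_X\le|\beta^*_j|+5\|y\|. \]
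Hence $d_{\Theta_0}(\theta)\ge|\beta_j^*|(c_1\sqrt n-2)/10$. For $c'=30/c_1$ and large $n$, this exceeds $2\sigma\sqrt n+\sigma z_\alpha$. Take $K$ to be the ball of radius $2\sigma\sqrt n$ around $\theta$. \done

\subsection{Proof of Theorem~\ref{th:hard}}

We reduce from the NP-complete problem {\sc Partition}: given positive integers $a_1,\ldots,a_m$ with $m\ge2$, is there $\varsigma\in\{-1,1\}^m$ with $\ip a\varsigma=0$? Using optimality of one linear program to force an absolute value is a standard device in bilevel programming \citep{hjs92}.

Put $n=2m+1$, $\sigma=2^{-n}$, $A=\lceil\|a\|\rceil$, $\eta=1/(4A)$ and $B=4Am2^n$. Write vectors in $\R^n$ in blocks of sizes $m,m,1$. The design has the $n+2$ columns
\[ (\pm e_i/B,\,e_i,\,0)\ \ (1\le i\le m),\qquad(a/A,\,0,\,0),\qquad(0,0,1),\qquad X_j=(0,\ \mathbf 1/m,\ 1-\eta/m). \]
Their norms lie in $[1/2,2]$, and those other than $X_j$ span $\R^n$. Let $\theta=mX_j=(0,\mathbf 1,m-\eta)$.

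By linear programming duality, $\|\vartheta\|_X=\max\{\ip u\vartheta:\|X^Tu\|_\infty\le1\}$. The vector $u=(0,\mathbf 1/2,1/(2-2\eta/m))$ has inner product one with $X_j$, and less than one in absolute value with every other column. So $\beta^*$ is unique and supported on $j$.

{\bf A partition $\varsigma$ exists.} Let
\[ \vartheta=\theta+(\varsigma/B,0,0)=\sum_i(\varsigma_ie_i/B,e_i,0)+(m-\eta)(0,0,1). \]
This representation has $\ell_1$-norm $2m-\eta$. The vector $u=(B\varsigma,0,1)$ is dual feasible with $\ip u\vartheta=2m-\eta$, so $\vartheta\in\Theta_0$. Since $\|\vartheta-\theta\|\le\sigma/4$, the two Gaussian laws are within $0.1$ in total variation. The test therefore rejects at $\theta$ with probability at most $0.35$.

{\bf No partition exists.} Suppose $\vartheta\in\Theta_0$ has positive entries in its last two blocks. Let $u=(B\xi,y,t)$ be dual optimal at $\vartheta$. Deleting column $j$ does not change the optimal value, so $u$ is also optimal under the remaining constraints
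\[ |\xi_i|+|y_i|\le1,\qquad|\ip a\xi|\le A/B,\qquad|t|\le1. \]
This forces $y_i=1-|\xi_i|$ and $t=1$. The constraint $\ip u{X_j}\le1$ now reads $\sum_i(1-|\xi_i|)\le\eta$. For $\varsigma=\mathrm{sign}(\xi)$ we obtain $|\ip a\varsigma|\le A/B+A\eta<1$. As $\ip a\varsigma$ is an integer, $\varsigma$ is a partition, which is a contradiction. Hence $d_{\Theta_0}(\theta)\ge1=2^n\sigma$, and the test rejects with probability at least $2/3$.

The instance has polynomial length. The digits of $Y\sim N(\theta,\sigma^2I)$ that the test reads can be simulated in polynomial time up to total variation error $0.01$. Repeating the test then decides {\sc Partition} with bounded error. \done

\subsection{Proof of Proposition~\ref{prop:two}}

Condition on $\hat\theta$. If the bound fails, all four points $Y\pm\mu v_l$ lie in the convex set $\{g>g(\theta)\}$, which does not contain $\theta$. By separation, there is a non-random unit vector $w$ with $\ip w{y-\theta}\ge0$ on this set. Failure thus implies $\mu|\ip w{v_l}|\le\ip w\varepsilon$ for $l=1,2$.

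Let $P$ project onto an $(n-2)$-dimensional subspace orthogonal to $w$ and to $\theta-\hat\theta$. Then $\mu\ge3\|P\varepsilon\|$. The density of $\ip w{v_l}$ is at most $\sqrt{n/(2\pi)}$. Conditioning on $\varepsilon$, the failure probability is at most
\[ \frac{2n}{9\pi}\,\E\frac{\ip w\varepsilon_+^2}{\|P\varepsilon\|^2}=\frac{2n}{9\pi}\cdot\frac1{2(n-4)}. \]
Here the ratio depends only on the direction of $\varepsilon$, so it can be computed for Gaussian errors, using $\E(1/\chi^2_{n-2})=1/(n-4)$. \done

\end{document}
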